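\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cor}{\operatorname{Cor}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Spectral Dimension and Loss of Sources in Autoregressive Variational Autoencoders with Non-Gaussian Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Loss of Sources in Autoregressive Variational Autoencoders}
\institute{}
\maketitle

\begin{abstract}
The identifiable autoregressive variational autoencoder separates nonlinear mixtures by fitting a Gaussian autoregressive prior, with one latent coordinate intended for each source. We ask how many coordinates a source occupies when its innovations are not Gaussian. For nonstationary first-order autoregressive sources with symmetric $\alpha$-stable innovations, $1\le\alpha\le2$, we determine the optimal evidence lower bound for every latent dimension, up to an error that is doubly logarithmic in the longest memory. A source occupies $2/\alpha$ coordinates, and the most persistent sources are served first. Hence, with $P$ sources on well separated time scales and the correct latent dimension, a nearly optimal fit recovers at most $1+\lfloor\alpha(P-1)/2\rfloor$ sources, even up to component-wise transformations. This number is attained. The same holds for exact maximum likelihood over smooth invertible decoders, and a source can also be lost under Student innovations with finite variance.
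\end{abstract}

\section{Introduction}

Let $\bs x(\bs s,t)$ be a multivariate observation made at location $\bs s$ and time $t$. Nonlinear blind source separation (BSS) models it as
\begin{align}
\bs x(\bs s,t)=\bs f(\bs z(\bs s,t)), \label{eq:bss}
\end{align}
where the mixing function $\bs f$ is unknown and the sources $z_1,\dots,z_P$ are independent. The identifiable variational autoencoder \cite{khemakhem} estimates such models by maximizing an evidence lower bound (ELBO). It was adapted to spatio-temporal data in \cite{sipila24}, together with rules for choosing the latent dimension. The iVAEar method of Sipil\"a, Nordhausen and Taskinen \cite{source} adds a Gaussian autoregressive (AR) prior. Its authors choose the dimension from the knee of the ELBO curve and an information criterion, and they leave open whether the method is robust to other innovation distributions.

There are reasons to expect robustness. In linear BSS, Gaussian likelihood and other second-order methods also separate non-Gaussian sources \cite{sobi,pham}. In nonlinear BSS, non-Gaussian temporal dependence helps identifiability \cite{pcl}. One might thus expect iVAEar to return a distorted version of each source.

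Earlier work on nonlinear methods does not decide the matter. The effect of a misspecified class of mixing functions is studied in \cite{buchholz}, and that of a factorized encoder in \cite{reizinger}. Closest to our question, Klindt, LeCun and Balestriero \cite{klindt} prove that a slowness objective recovers the sources \emph{linearly} only if they are Gaussian, which leaves room for recovery up to component-wise transformations. It is also known that, under a decorrelation constraint, a harmonic of a slow source can displace a fast source \cite{sprekeler,klindt}, and \cite{apjepa} characterizes when a regularizer prevents this. That effect already occurs for Gaussian sources, and a likelihood does not share it: for Gaussian AR sources the true model maximizes the likelihood, whatever the time scales.

In this paper, we ask how many latent coordinates an optimal fit gives to one source. To see why the answer need not be one, take a source with Cauchy innovations and AR coefficient $1-1/N$. It typically moves by a fraction $1/N$ of its range in one step, but it jumps across the range with probability about $1/N$. Every function of it therefore has a relative mean squared prediction error of order at least $1/N$. Now pass its rank through the Hilbert curve, which is measure preserving and H\"older continuous with exponent $1/2$. This gives \emph{two} independent uniform variables, each with prediction error $O(N^{-1}\log N)$. A Gaussian prior rewards the second of them more than it rewards a separate source with a much shorter memory.

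We show that a source with $\alpha$-stable innovations occupies $d=2/\alpha$ coordinates. This is the spectral dimension of the stable process, whose transition density at the origin decays as $t^{-d/2}$. The model and the criteria are defined in Section~2. Section~3 gives the optimal ELBO and the sources that can be recovered, Section~4 treats innovations with finite variance, and Section~5 discusses the results. Lemmas and proofs are in Appendices~A and~B.

\section{Stable autoregressive model and estimation criteria}

We write $\bs z=\bs z^t=\bs z(\bs s,t)$, and similarly for other quantities. There are $P\ge2$ sources, given by the causal solution of
\begin{align}
z_i^t=\mu_i^t+\gamma_i^t\,(z_i^{t-1}-\mu_i^{t-1})+\sigma_i^t\,\omega_i^t,\qquad t\in\mathbb Z. \label{eq:ar}
\end{align}
At each location the innovations $\omega_i^t$ are independent, with characteristic function $y\mapsto\exp(-|y|^{\alpha_i})$, where $1\le\alpha_i\le2$. Thus $\alpha_i=2$ is the Gaussian case and $\alpha_i=1$ the Cauchy case. The dependence between locations is arbitrary. The deterministic parameters may vary in space and time, provided that there are integers $N_1\ge\dots\ge N_P\ge1$, called \emph{memory lengths}, and a constant $\kappa\ge1$ such that everywhere
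\begin{enumerate}[label=(\roman*)]
\item $\gamma_i^t\ge0$ and $\kappa^{-1}\le N_i(1-\gamma_i^t)\le\kappa$,
\item $\kappa^{-1}\le\sigma_i^t\le\kappa$,
\item $|\mu_i^t|\le\kappa N_i^{1/\alpha_i}$ and $|\mu_i^t-\mu_i^{t-1}|\le\kappa$.
\end{enumerate}

The auxiliary variable $\bs u=(\bs s,t)$ is drawn uniformly from a finite set of design points, independently of the source processes. A subscript $\bs u$ indicates conditioning on it. We write $H$ for entropy, discrete or differential, $I$ for mutual information and $J_{\bs f}$ for the Jacobian of $\bs f$. The mixing function is a $C^1$ diffeomorphism of $\RR^P$ onto an open set $\mathcal X\subset\RR^P$, with $\log|\det J_{\bs f}(\bs z)|$ integrable.

A fit with latent dimension $Q$ produces estimated components $\hat{\bs z}\in\RR^Q$, which we require to be square integrable. Its prior $p(\,\cdot\,|\hat{\bs z}^-,\bs u)$ is a Gaussian AR density of some order $W\ge1$, with diagonal covariance, given the previous estimates $\hat{\bs z}^-=(\hat{\bs z}^{t-1},\dots,\hat{\bs z}^{t-W})$. The trend, the AR coefficients and the variances of the prior are functions of $\bs u$. They may range over any class that contains the constant parameters of all stationary AR processes. We consider two population criteria.

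\textbf{ELBO.} This is the criterion of \cite{source}. The encoder maps $(\bs x,\bs u)$ to a mean $\hat{\bs z}$ and standard deviations $\bs\varsigma$, with $\varsigma_j^2$ and $\log\varsigma_j$ integrable. Let $\bs z'=\hat{\bs z}+\operatorname{diag}(\bs\varsigma)\bs\xi$, where $\bs\xi$ is an independent standard Gaussian vector, and let $q$ be the conditional density of $\bs z'$. With a decoder $\bs h$,
\begin{align}
\mathcal L=E\bigl[\log\mathcal N(\bs x\,|\,\bs h(\bs z'),\beta\bs I)+\log p(\bs z'|\hat{\bs z}^-,\bs u)-\log q(\bs z'|\bs x,\bs u)\bigr]. \label{eq:elbo}
\end{align}
The encoder and the decoder range over all Borel maps. For this criterion we assume that $\mathcal X$ is bounded. As model (\ref{eq:bss}) is noiseless, $\beta$ is meant to be small: all results on the ELBO hold for every fixed $\beta\le\beta_0$, where $\beta_0>0$ depends on the data generating model and on $Q$.

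\textbf{Exact likelihood.} Here $Q=P$, the decoder $\bs h$ is a $C^1$ diffeomorphism of $\RR^P$ onto $\mathcal X$, $\bs z'=\hat{\bs z}=\bs h^{-1}(\bs x)$, and
\begin{align}
\mathcal L=E\bigl[\log|\det J_{\bs h^{-1}}(\bs x)|+\log p(\hat{\bs z}|\hat{\bs z}^-,\bs u)\bigr]. \label{eq:lik}
\end{align}

\begin{definition}
For either criterion, the gain of a fit is $\cG=\mathcal L+H(\bs x|\bs u)$, and $\cG^*(Q)$ is its supremum over all fits with latent dimension $Q$. A fit is $\Delta$-optimal if $\cG\ge\cG^*(Q)-\Delta$.
\end{definition}

The gain is the improvement over the best model that ignores the past. It differs from $\mathcal L$ by a term that does not depend on the fit. We use $\Delta$-optimal fits because the supremum need not be attained.

\section{Optimal ELBO and recoverable sources}

The results of this section hold for both criteria. The letter $C$ denotes constants that depend only on $P$, $Q$, $\kappa$ and $\alpha_1,\dots,\alpha_P$. In particular, they do not depend on the memory lengths, the mixing function, the design, $W$ or $\beta$. We set
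\begin{align*}
d_i=2/\alpha_i,\qquad D_0=0,\qquad D_i=d_1+\dots+d_i,\qquad L=1+\log N_1 .
\end{align*}
Place the sources on the half-line in order of persistence, giving source $i$ an interval of length $d_i$. That is, let $N(y)=N_i$ for $D_{i-1}<y\le D_i$, with $N(0)=N_1$ and $N(y)=1$ for $y>D_P$. Define
\begin{align}
V(Q)=\frac12\int_0^Q\log N(y)\,dy .
\end{align}

\begin{theorem}\label{thm:value}
The optimal gain satisfies
\begin{align*}
V(Q)-\frac{Q+2}{2}\log L-C\;\le\;\cG^*(Q)\;\le\;V(Q)+C .
\end{align*}
If $Q=P$ and each $\hat z_j$ is a function of $z_j$ and $\bs u$ alone, then $\cG\le\frac12\sum_{j}\log N_j+C$.
\end{theorem}

A separating fit thus earns at most about $\frac12\log N_i$ from source $i$, while an optimal fit can earn this amount $d_i$ times. The first consequence concerns dimension selection.

\begin{corollary}\label{cor:dim}
Let $N_i=\lceil n^{\theta_i}\rceil$, where $\theta_1\ge\dots\ge\theta_{P_0}>0$ and the remaining $\theta_i$, if any, are zero. For the ELBO, the limit of $\cG^*(Q)/\log n$ as $n\to\infty$ increases strictly in $Q$ up to $Q=\lceil\sum_{i\le P_0}2/\alpha_i\rceil$ and is constant from there on.
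\end{corollary}

Hence the ELBO curve levels off at the number $P_0$ of persistent sources if and only if all of them are Gaussian.

Next we determine which sources the fit represents. Let
\begin{align}
k=\max\{m\le P:\;D_{m-1}\le Q-1\}, \label{eq:k}
\end{align}
so that source $k$ is the last one for which the more persistent sources leave a whole coordinate. Note that $1\le k\le Q$. The largest share of the variance of an estimated component that the first $k$ sources leave unexplained is
\begin{align}
\cR(\bs u)=\max_{j\le Q}\frac{E_{\bs u}\Var_{\bs u}(\hat z_j\,|\,z_1,\dots,z_k)}{\Var_{\bs u}(\hat z_j)}, \label{eq:R}
\end{align}
where $0/0=0$. By independence, no function of $z_{k+1},\dots,z_P$ has correlation above $\cR(\bs u)^{1/2}$ with any $\hat z_j$, given $\bs u$.

\begin{theorem}\label{thm:loss}
Assume that $k<P$, and let $\delta=\min(1,D_k-Q+1)>0$. Then every $\Delta$-optimal fit satisfies
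\begin{align*}
E\log_+\Bigl[\Bigl(\frac{N_k}{N_{k+1}}\Bigr)^{\delta}\cR(\bs u)\Bigr]\le2\Delta+(Q+2)\log L+C .
\end{align*}
\end{theorem}

With a single design point, as in the stationary case, this reads $\cR\le Ce^{2\Delta}L^{Q+2}(N_{k+1}/N_k)^\delta$. For example, if $P=Q=2$, then $k=1$ for every $\alpha_1<2$. Once $N_1/N_2$ is much larger than $L^{4/\delta}$, both estimated components of every good fit are nearly functions of $z_1$ alone. The second source can still be reconstructed by the decoder, but it is stored in details of $\hat{\bs z}$ that carry almost no variance.

The number $k$ cannot be lowered.

\begin{theorem}\label{thm:sharp}
There is a fit that is $\bigl(\frac{Q+2}{2}\log L+C\bigr)$-optimal and satisfies
\begin{align*}
E\,\Cor_{\bs u}\bigl(\hat z_j,\;\arctan(z_j/N_j^{1/\alpha_j})\bigr)\ge1-C/L,\qquad j=1,\dots,k .
\end{align*}
\end{theorem}

For $Q=P$, the two theorems can be expressed through a mean correlation coefficient (MCC) that forgives component-wise distortions. Let $\Omega_{ij}(\bs u)$ be the largest correlation, given $\bs u$, between $\hat z_j$ and a square integrable function of $z_i$, a correlation with a constant being zero. Define $\mathrm{MCC}=P^{-1}E\max_\pi\sum_i\Omega_{i\pi(i)}(\bs u)$, where $\pi$ ranges over permutations.

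\begin{corollary}\label{cor:mcc}
Let $Q=P$ and $N_i=\lceil n^{\theta_i}\rceil$, where $\theta_1>\dots>\theta_P\ge0$. As $n\to\infty$, every sequence of $o(\log n)$-optimal fits has $\limsup\mathrm{MCC}\le k/P$, and some such sequence has $\mathrm{MCC}\to k/P$. Moreover, $k=P$ if and only if $\alpha_1=\dots=\alpha_{P-1}=2$. If all $\alpha_i$ equal $\alpha$, then $k=1+\lfloor\alpha(P-1)/2\rfloor$.
\end{corollary}

Table~\ref{tab} gives the values for six sources, the number used in the simulations of \cite{source}. They are the same for all parameter functions that satisfy (i)--(iii), so nonstationarity within these bounds does not prevent the loss.

\begin{table}
\centering
\caption{Corollaries~\ref{cor:dim} and \ref{cor:mcc} for six persistent sources with a common index $\alpha$.}\label{tab}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
$\alpha$ & 2 & 1.9 & 1.5 & 1\\
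\midrule
Dimension at which the ELBO levels off & 6 & 7 & 8 & 12\\
Sources recoverable with $Q=6$ & 6 & 5 & 4 & 3\\
\bottomrule
\end{tabular}
\end{table}

\section{Innovations with finite variance}

The loss of a source does not require infinite variance. A random variable $\omega$ is \emph{self-decomposable} if, for each $c\in(0,1)$, it has the law of $c\,\omega$ plus an independent variable. Student and normal inverse Gaussian variables have this property \cite{halgreen}.

\begin{theorem}\label{thm:finite}
Let $P=Q=2$, with a single design point and independent stationary sources. Assume:
\begin{enumerate}[label=(\roman*)]
\item $z_1^t=(1-1/N_1)z_1^{t-1}+\omega^t$, where the $\omega^t$ are independent copies of a symmetric self-decomposable variable $\omega$ with finite variance and a bounded positive density.
\item $z_2$ is a Gaussian AR(1) process with coefficient $\gamma\in[0,1)$.
\end{enumerate}
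Then, for all sufficiently large $N_1$ and for either criterion, every $\Delta$-optimal fit satisfies
\begin{align*}
\max_{j=1,2}\frac{E\Var(\hat z_j\,|\,z_1)}{\Var(\hat z_j)}\le\frac{Ce^{2\Delta}}{1-\gamma^2}\cdot\frac{(E|\omega|^{3/2})^{4/3}}{E\omega^2},
\end{align*}
where $C$ is an absolute constant.
\end{theorem}

For Student innovations with $\nu\in(2,3]$ degrees of freedom, the last factor is at most a constant times $\nu-2$. More generally, H\"older's inequality gives $\|\omega\|_{3/2}\le a+\|\omega\|_2\Pr(|\omega|>a)^{1/6}$ for every $a>0$. The factor therefore tends to zero along every tight family whose variance tends to infinity. This includes normal inverse Gaussian laws approaching the Cauchy law, each of which has exponential tails.

\section{Conclusions and Discussion}

With a flexible decoder, a Gaussian AR prior counts spectral dimensions, and these agree with the number of stable sources only in the Gaussian case. This answers the robustness question of \cite{source} in the negative. Since the results hold for the exact likelihood, neither a better variational family nor an invertibility constraint removes the effect. A prior with the true transition density does remove the incentive, because the true unmixing function then maximizes (\ref{eq:lik}). This is an argument for estimating the innovation distribution.

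The results concern global optima of population criteria, with unrestricted encoders and small $\beta$, and we have not made the constants explicit. The encoders that we construct are rough. A small network, or one that is stopped early, may stay near a separating solution, so the theorems do not predict the outcome of a particular training run. Also, Theorem~\ref{thm:sharp} shows that the first $k$ sources can be recovered by a nearly optimal fit, and does not claim that every such fit recovers them. We have not treated sources of higher AR order, indices $\alpha<1$, or moderately non-Gaussian laws such as the Laplace distribution.

\appendix

\section{Lemmas for the upper and lower bounds}

At a fixed design point, let $\cE(F)=E_{\bs u}\Var_{\bs u}(F(\bs z^t)\,|\,\bs z^{t-1})$ be the one-step prediction error of a square integrable function $F$. For real $r\ge1$, put
\begin{align*}
\Lambda(r)=\frac12\sum_{i=1}^Pd_i\log_+\frac{N_i}{r}=\frac12\int_0^\infty\log_+\frac{N(y)}{r}\,dy .
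\end{align*}
Since $N(y)$ is nonincreasing, we have for every $a\ge0$ that
\begin{align}
\Lambda(r)+\frac a2\log r\ge V(a),\qquad\text{with equality at } r=N(a). \label{eq:dual}
\end{align}
We use the Efron--Stein inequality \cite{steele}: a square integrable function $F$ of independent variables $X_1,\dots,X_n$ satisfies $\Var F\le\sum_lE\Var(F\,|\,X_{l'},\,l'\ne l)$. Part (iv) of the first lemma is akin to the maximal correlation formula for stable variables in \cite{bryc}.

\begin{lemma}\label{lem:stable}
In model (\ref{eq:ar}), the following hold at every design point and for every integer $n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $z_i^t-\mu_i^t$ has the law of $T_i^{1/\alpha_i}\omega_i^t$, where $C^{-1}N_i\le T_i\le CN_i$.
\item The increment $\zeta_i=z_i^t-z_i^{t-1}$ satisfies $E_{\bs u}\min(|\zeta_i|^{\alpha_i},N_1)\le CL$ and $E_{\bs u}\min(\zeta_i^2N_i^{-2/\alpha_i},1)\le C/N_i$.
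\item $I_{\bs u}(\bs z^t;\bs z^{t-n})\le\Lambda(n)+C$. Also, $I(\bs z;\bs u)\le C$.
\item For square integrable $F=F(\bs z^t)$ and $1\le m\le P$,
\begin{align*}
E_{\bs u}\Var_{\bs u}(F\,|\,\bs z^{t-n})\le Cn\,\cE(F),\qquad
E_{\bs u}\Var_{\bs u}(F\,|\,z_1^t,\dots,z_{m-1}^t)\le CN_m\,\cE(F).
\end{align*}
\end{enumerate}
\end{lemma}

\textit{Proof:} Say that a variable with the law of $a^{1/\alpha_i}\omega_i^t$ has \emph{mass} $a$. Masses add under independent sums. In the moving average expansion of $z_i^t-\mu_i^t$, the term of lag $l$ has mass $\tau_{il}=(\sigma_i^{t-l}\prod_{r=0}^{l-1}\gamma_i^{t-r})^{\alpha_i}$. We have $\tau_{il}\le\kappa^2(1-1/(\kappa N_i))^l$ for all $l$. Bernoulli's inequality gives $\tau_{il}\ge1/(2\kappa^2)$ for $0\le l\le N_i/(4\kappa)$. Hence
\begin{align}
C^{-1}\min(n,N_i)\le T_{in}:=\sum_{l<n}\tau_{il}\le C\min(n,N_i). \label{eq:mass}
\end{align}
Letting $n\to\infty$ proves (i), at all times $t$.

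Since $\alpha_i\ge1$, the increment $\zeta_i$ is a constant of size at most $\kappa$ plus a variable of mass at most $(1-\gamma_i^t)CN_i+\kappa^2\le C$. Thus $\Pr_{\bs u}(|\zeta_i|^{\alpha_i}>r)\le C/r$, and $E_{\bs u}\zeta_i^2\le C$ if $\alpha_i=2$. Integrating the tail bound, or using the second moment when $\alpha_i=2$, gives (ii).

By scaling, $I_{\bs u}(\bs z^t;\bs z^{t-n})=\sum_i\alpha_i^{-1}\log(T_i/T_{in})$, which is at most $\Lambda(n)+C$ by (\ref{eq:mass}). Given $\bs u$, the variables $\tilde z_i=z_i/N_i^{1/\alpha_i}$ have bounded locations, and scales bounded above and below. So $H(\tilde{\bs z}|\bs u)\ge-C$, while comparison with the Cauchy density gives $H(\tilde{\bs z})\le\sum_iE\log(\pi(1+\tilde z_i^2))\le C$. This proves (iii).

For (iv), let $0\le a_i\le T_i$. Represent $\bs z^t$ in law as $\bs\mu^t+\bs A+\bs B$, where all $A_i$ and $B_i$ are independent, with masses $a_i$ and $T_i-a_i$. Put $\Psi(\bs a)=E\Var(F|\bs B)$. Further conditioning decreases an expected conditional variance, so $\Psi$ is nondecreasing in each $a_i$. Split $\bs A$ into $r$ independent summands with masses $\bs a/r$. The Efron--Stein inequality, applied given $\bs B$, shows that $\Psi(\bs a)\le r\Psi(\bs a/r)$. As $\Psi(\tau_{10},\dots,\tau_{P0})=\cE(F)$ and $\tau_{i0}\ge\kappa^{-2}$, we obtain
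\begin{align*}
\Psi(\bs a)\le\bigl\lceil\kappa^2\max_ia_i\bigr\rceil\,\cE(F).
\end{align*}
The two claims are the cases $\bs a=(T_{1n},\dots,T_{Pn})$ and $\bs a=(0,\dots,0,T_m,\dots,T_P)$. \qed

\medskip
For a given fit and design point, write $\hat z_j=F_j(\bs z^t)$ and $M_j=\Var_{\bs u}(F_j)/\cE(F_j)\ge1$, with $M_j=1$ if $F_j$ is constant. Let $\cG_{\bs u}$ be the gain computed given $\bs u$, so that $\cG=E\cG_{\bs u}$.

\begin{lemma}\label{lem:upper}
Consider model (\ref{eq:ar}) or the model of Theorem~\ref{thm:finite}. Suppose that $K\ge1$ and that $E_{\bs u}\Var_{\bs u}(F|\bs z^{t-n})\le K\cE(F)$ for all square integrable $F$. Then, for both criteria,
\begin{align*}
\cG_{\bs u}\le I_{\bs u}(\bs z^t;\bs z^{t-n})+\frac12\sum_{j=1}^Q\log\min(K,M_j).
\end{align*}
\end{lemma}

\textit{Proof:} We omit the subscript $\bs u$. In (\ref{eq:elbo}), the first term is at most $-H(\bs x|\bs z')$ by Gibbs' inequality, and the last term equals $H(\bs z'|\bs x)$. Since $H(\bs x)-H(\bs x|\bs z')=H(\bs z')-H(\bs z'|\bs x)$,
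\begin{align*}
\cG\le H(\bs z')+E\log p(\bs z'|\hat{\bs z}^-,\bs u).
\end{align*}
For (\ref{eq:lik}) this holds with equality by a change of variables, and we put $\bs\varsigma=\bs0$.

The mean of the prior is a function of the past. By the Markov property, its mean squared error in coordinate $j$ is at least $v_j=\cE(F_j)+E\varsigma_j^2$. Maximizing over the prior variances gives $E\log p\le-\frac12\sum_j\log(2\pi ev_j)$. On the other hand,
\begin{align*}
E\Var(z_j'\,|\,\bs z^{t-n})\le\min\bigl(K\cE(F_j),\Var F_j\bigr)+E\varsigma_j^2\le\min(K,M_j)\,v_j .
\end{align*}
The data processing inequality and the Gaussian bound on entropy now give
\begin{align*}
H(\bs z')=I(\bs z';\bs z^{t-n})+H(\bs z'|\bs z^{t-n})\le I(\bs z^t;\bs z^{t-n})+\frac12\sum_j\log\bigl(2\pi e\min(K,M_j)v_j\bigr).
\end{align*}
Adding the two bounds completes the proof. \qed

\medskip
For the lower bound we need a slowly changing function of the sources with large entropy. We replace the Hilbert curve by a sample path of a Gaussian field, following the energy method for images of such fields \cite{kahane}. Put $\phi_j(\bs z)=\arctan(z_j/N_j^{1/\alpha_j})$.

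\begin{lemma}\label{lem:field}
In model (\ref{eq:ar}), there is a Borel map $\bs Y:\RR^P\to\mathbb Z^Q$ with finitely many values such that
\begin{enumerate}[label=(\roman*)]
\item $E\|\bs Y(\bs z^t)-\bs Y(\bs z^{t-1})\|^2\le CL$,
\item $E\bigl(Y_j(\bs z)-\sqrt{LN_j}\,\phi_j(\bs z)\bigr)^2\le CN_j$ for $j\le k$,
\item $H(\bs Y(\bs z))\ge V(Q)-\log L-C$.
\end{enumerate}
\end{lemma}

\textit{Proof:} \textbf{Step 1.} Let $\rho(\bs y)=\sum_i|y_i|^{\alpha_i}$. Set $\lambda_j=N_j$ for $j\le k$ and $\lambda_j=N_1$ for $k<j\le Q$. Independently of the data, take independent centered Gaussian fields $B_1,\dots,B_Q$ on $\RR^P$ with continuous paths and covariances $\lambda_j\exp(-\rho(\bs y-\bs y')/\lambda_j)$. These are valid covariances, being multiples of products of stable characteristic functions. With $\rho=\rho(\bs y-\bs y')$,
\begin{align}
\min(\rho,\lambda_j)\le\Var\bigl(B_j(\bs y)-B_j(\bs y')\bigr)\le2\min(\rho,\lambda_j). \label{eq:vario}
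\end{align}
Define $Y_j=\lfloor B_j+\sqrt{LN_j}\,\phi_j\rfloor$ for $j\le k$ and $Y_j=\lfloor B_j\rfloor$ for $j>k$. The arctangent is bounded and Lipschitz, so (\ref{eq:vario}) and Lemma~\ref{lem:stable}(ii) show that (i) holds on average over the fields. So does (ii), as $B_j$ has variance $N_j$.

\textbf{Step 2.} Let $\bs z^\circ$ be an independent copy of $\bs z$, with its own design point. Let $\bar\rho$ be $\rho(\bs z-\bs z^\circ)$ truncated to the interval $[1,N_1]$. Numbers with the same integer part differ by less than one. Hence (\ref{eq:vario}) and the bound on a Gaussian density give
\begin{align*}
\Pr\bigl(\bs Y(\bs z)=\bs Y(\bs z^\circ)\,\big|\,\bs z,\bs z^\circ\bigr)\le\prod_{j=1}^Q\min(\bar\rho,\lambda_j)^{-1/2}.
\end{align*}
Given $\bs u$ and $\bs z^\circ$, the $z_i$ are independent with densities at most $CN_i^{-1/\alpha_i}$. Thus $\Pr(\bar\rho<2r)\le Ce^{-\Lambda(r)}$ for $1\le r\le N_1/2$. The same bound holds for $r>N_1/2$, where $\Lambda(r)\le C$. Summing over the events $r\le\bar\rho<2r$ for $r=1,2,4,\ldots\le N_1$, we get
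\begin{align*}
\Pr\bigl(\bs Y(\bs z)=\bs Y(\bs z^\circ)\bigr)\le C\sum_re^{-\Phi(r)},\qquad\Phi(r)=\Lambda(r)+\frac12\sum_{j=1}^Q\log\min(r,\lambda_j).
\end{align*}
For $r\le N_k$ we have $\Phi(r)=\Lambda(r)+\frac Q2\log r\ge V(Q)$ by (\ref{eq:dual}). For $N_{i+1}<r<N_i$ with $i<k$, the derivative of $2\Phi$ with respect to $\log r$ is
\begin{align*}
Q-k-(D_i-i)\ge Q-k-(D_{k-1}-k+1)\ge0,
\end{align*}
because $D_i-i$ is nondecreasing and (\ref{eq:k}) holds. So $\Phi\ge V(Q)$ on $[1,N_1]$, and the probability is at most $CLe^{-V(Q)}$.

\textbf{Step 3.} By Markov's inequality, one realization of the fields satisfies (i), (ii) and the bound of Step~2 simultaneously, with all constants multiplied by $Q+3$. Truncate each $Y_j$ to $[-a,a]$ for an integer $a$. This preserves (i). For large $a$ it also preserves the other bounds up to a factor of two, by dominated convergence. Finally, Jensen's inequality gives $H(\bs Y(\bs z))\ge-\log\Pr(\bs Y(\bs z)=\bs Y(\bs z^\circ))$, which proves (iii). \qed

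\medskip
The last lemma turns such a map into a fit. It uses the theorem of Brenier and Gangbo \cite{brenier}: for $P\ge2$, every Borel map of $[0,1]^P$ into itself that preserves Lebesgue measure is an $L^2$ limit of measure preserving diffeomorphisms of the cube. The code in Step~3 interleaves digits with protective gaps, an idea from analog coding \cite{taherzadeh}.

\begin{lemma}\label{lem:fit}
Assume that $H(\bs z|\bs u)$ is finite and that, given $\bs u$, each of $\bs z^t$ and $\bs z^{t-1}$ has independent components with smooth, bounded and positive densities. Let $\bs Y:\RR^P\to\mathbb Z^Q$ be a Borel map with finitely many values, and let $E\|\bs Y(\bs z^t)-\bs Y(\bs z^{t-1})\|^2\le A$ with $A\ge1$. Then, for each criterion, there is a fit such that
\begin{align*}
E\|\hat{\bs z}-\bs Y(\bs z)\|^2\le C,\qquad\cG\ge H(\bs Y(\bs z))-I(\bs z;\bs u)-\frac Q2\log A-C,
\end{align*}
where $C$ depends only on $P$ and $Q$.
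\end{lemma}

\textit{Proof:} \textbf{Step 1.} Let $\mathcal L_0$ be the criterion without its prior term. We will construct fits that do not depend on $\bs u$, have $\varsigma_j\le1$, satisfy $E\|\hat{\bs z}-\bs Y(\bs z)\|^2\le C$ at both times $t$ and $t-1$, and have
\begin{align}
\mathcal L_0\ge H(\bs Y(\bs z))-H(\bs x)-C. \label{eq:L0}
\end{align}
This suffices. Indeed, $E\|\bs z'-\hat{\bs z}^{t-1}\|^2\le CA$, so the prior $\mathcal N(\gamma\hat{\bs z}^{t-1},A\bs I)$ with $\gamma<1$ close enough to one contributes at least $-\frac Q2\log A-C$. Moreover, $H(\bs x)-H(\bs x|\bs u)=I(\bs z;\bs u)$.

\textbf{Step 2.} Consider the exact likelihood. Let $\bar p$ be the average of the unconditional densities of $\bs z^t$ and $\bs z^{t-1}$. It has no atoms, so by working on each level set of $\bs Y$ we find a Borel map $\bs e$ that is standard Gaussian and independent of $\bs Y$ under $\bar p$. The density of $\bs g_0=\bs Y+\bs e$ is then $\nu=\sum_{\bs y}\bar p_{\bs y}\,\mathcal N(\cdot\,|\bs y,\bs I)$, where $\bar p_{\bs y}$ is the probability of $\bs Y=\bs y$ under $\bar p$.

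Both $\bar p$ and $\nu$ are finite mixtures of products of smooth positive densities. Their successive conditional distribution functions therefore define diffeomorphisms $\bs T_{\bar p}$ and $\bs T_\nu$ of $\RR^P$ onto $(0,1)^P$ that carry them to Lebesgue measure. Apply the Brenier--Gangbo theorem to $\bs T_\nu\circ\bs g_0\circ\bs T_{\bar p}^{-1}$. This gives diffeomorphisms of $\RR^P$ that carry $\bar p$ to $\nu$ and converge to $\bs g_0$ in probability. All of them have the law $\nu$, so they also converge in $L^2(\bar p)$. Choose one, $\bs g$, with $\int\|\bs g-\bs Y\|^2\bar p\le P+1$, and set $\bs h=\bs f\circ\bs g^{-1}$.

We have $|\det J_{\bs g}|=\bar p/(\nu\circ\bs g)$ and $E\log\bar p(\bs z)\ge-H(\bs z)-\log2$. From $\|\bs w-\bs y'\|^2\ge\frac12\|\bs y-\bs y'\|^2-\|\bs w-\bs y\|^2$ it follows that
\begin{align*}
\nu(\bs w)\le Ce^{\|\bs w-\bs y\|^2/2}\,m(\bs y),\qquad\bs w\in\RR^P,\ \bs y\in\mathbb Z^P,
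\end{align*}
where $m$ is the probability mass function proportional to $\sum_{\bs y'}\bar p_{\bs y'}e^{-\|\bs y-\bs y'\|^2/4}$. By Gibbs' inequality,
\begin{align*}
-E\log\nu(\bs g(\bs z))\ge-E\log m(\bs Y(\bs z))-C\ge H(\bs Y(\bs z))-C .
\end{align*}
Since $\mathcal L_0=E\log|\det J_{\bs g}(\bs z)|+H(\bs z)-H(\bs x)$, this proves (\ref{eq:L0}).

\textbf{Step 3.} For the ELBO, put $b=2^P$. We first construct, for each $n\ge1$, Borel maps $\bs\eta:[0,1)^P\to[0,2b^n)^Q$ and $\bs\psi:\RR^Q\to[0,1]^P$ such that
\begin{align}
E\|\bs\psi(\bs\eta(\bs v)+\bs\xi)-\bs v\|^2\le C4^{-Qn}\qquad\text{for all }\bs v\in[0,1)^P. \label{eq:code}
\end{align}
Expand the coordinates of $\bs v$ in base $2^Q$ and keep $n$ places, numbered $l=0,\dots,n-1$ from the least significant one. The $P$ digits in place $l$ take $b^Q$ joint values. Relabel them bijectively as $(e_{1l},\dots,e_{Ql})\in\{0,\dots,b-1\}^Q$. Define
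\begin{align*}
\eta_j(\bs v)=\sum_{l<n}e_{jl}w_l,\qquad w_l=1+b+\dots+b^l .
\end{align*}
We have $(b-1)\sum_{r<l}w_r=w_l-(l+1)$. Hence $\eta_j<w_n<2b^n$, and two digit strings whose most significant difference is in place $l$ give values at least $l+1$ apart.

Let $\bs\psi$ round each coordinate to the nearest possible value of $\eta_j$ and undo the relabeling. If all places are decoded correctly, the error in each coordinate is at most $2^{-Qn}$. If the most significant wrong place is $l$, the error in each coordinate is at most $2^{-Q(n-l-1)}$. This event requires $\max_j|\xi_j|\ge(l+1)/2$, so its probability is at most $2Qe^{-(l+1)^2/8}$. Summing over $l$ gives (\ref{eq:code}).

\textbf{Step 4.} Cover $\mathcal X$ by finitely many dyadic cells $c=\bs x_c+[0,\epsilon)^P$, and let $p_c=\Pr(\bs x\in c)$. Cells with $p_c=0$ are null at both times and can be ignored. As $\epsilon\to0$, we have $\sum_cp_c\log(p_c/\epsilon^P)\to-H(\bs x)$, because relative entropy converges along refining partitions that generate the Borel sets. Also, $\bs Y\circ\bs f^{-1}$ can be approximated in probability, at both times, by maps into the same finite set that are constant on cells. We may therefore fix $\epsilon$ and such a map $\tilde{\bs Y}$ so that $E\|\tilde{\bs Y}(\bs x)-\bs Y(\bs z)\|^2\le1$ at both times and
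\begin{align}
\sum_cp_c\log\frac{r_c}{\epsilon^P}=H(\tilde{\bs Y}(\bs x))+\sum_cp_c\log\frac{p_c}{\epsilon^P}\ge H(\bs Y(\bs z))-H(\bs x)-1. \label{eq:cells}
\end{align}
Here $r_c=p_c/\Pr(\tilde{\bs Y}(\bs x)=\bs y_c)$, and $\bs y_c$ is the value of $\tilde{\bs Y}$ on $c$.

Give each cell a dyadic cube $\mathcal K_c=\bs o_c+[0,a_c)^Q\subset\bs y_c+[0,1)^Q$ with $2^{-Q}r_c<a_c^Q\le r_c$. The $r_c$ with a common value of $\bs y_c$ sum to one, so the cubes can be made disjoint by placing the largest first. For $\beta<\epsilon^2$, let $n$ be the least integer with $\epsilon2^{-Qn}\le\sqrt\beta$. On the cell $c$, let all encoder standard deviations equal $\varsigma_c=a_c/(4b^n)$, and define
\begin{align*}
\hat{\bs z}=\bs o_c+\varsigma_c\Bigl(b^n\bs1+\bs\eta\Bigl(\frac{\bs x-\bs x_c}{\epsilon}\Bigr)\Bigr),\qquad
\bs h(\bs w)=\bs x_c+\epsilon\,\bs\psi\Bigl(\frac{\bs w-\bs o_c}{\varsigma_c}-b^n\bs1\Bigr)\quad\text{for }\bs w\in\mathcal K_c .
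\end{align*}
Set $\bs h=\bs0$ outside the cubes. Then $\hat{\bs z}\in\mathcal K_c$, so $\|\hat{\bs z}-\tilde{\bs Y}(\bs x)\|^2\le Q$.

The sample $\bs z'$ leaves $\mathcal K_c$ only if $\max_j|\xi_j|\ge b^n\ge(\epsilon/\sqrt\beta)^{P/Q}$, which has probability $o(\beta)$ as $\beta\to0$. Since $\bs x$ and $\bs h$ are bounded uniformly in $\beta$, (\ref{eq:code}) gives $E\|\bs x-\bs h(\bs z')\|^2\le C\beta$ for all small $\beta$. By the choice of $n$, we also have $\varsigma_c^Q\ge C^{-1}\beta^{P/2}r_c/\epsilon^P$. Therefore
\begin{align*}
\mathcal L_0\ge-\frac P2\log\beta+\sum_cp_c\log\varsigma_c^Q-C\ge\sum_cp_c\log\frac{r_c}{\epsilon^P}-C,
\end{align*}
and (\ref{eq:L0}) follows from (\ref{eq:cells}). \qed

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:value}}

Lemmas~\ref{lem:stable} and \ref{lem:upper} give, for every fit and every integer $n\ge1$,
\begin{align}
\cG_{\bs u}\le\Lambda(n)+\frac12\sum_{j=1}^Q\log\min(n,M_j)+C. \label{eq:master}
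\end{align}
With $n=N(Q)$, equation (\ref{eq:dual}) yields $\cG_{\bs u}\le V(Q)+C$. For the lower bound, apply Lemma~\ref{lem:fit} with $A=CL$ to the map of Lemma~\ref{lem:field}. Symmetric stable densities are smooth, bounded and positive, and $I(\bs z;\bs u)\le C$ by Lemma~\ref{lem:stable}(iii).

If $F_j$ depends only on $z_j$, then Lemma~\ref{lem:stable}(iv) with $m=j$ gives $M_j\le CN_j$. The last claim follows from (\ref{eq:master}) with $n=N_1$. \qed

\subsection{Proof of Theorem~\ref{thm:loss}}

By (\ref{eq:k}), we have $D_{k-1}\le Q-1<D_k$ and $D_{k+1}\ge D_k+1>Q$. Hence
\begin{align*}
V(Q)-V(Q-1)=\tfrac12\log\bar N,\qquad\bar N=N_k^\delta N_{k+1}^{1-\delta}.
\end{align*}
Let $M=\min_jM_j$. In (\ref{eq:master}), take $n=N(Q-1)$, and bound one of the minima by $M$ and the others by $n$. By (\ref{eq:dual}), $\cG_{\bs u}\le V(Q-1)+\frac12\log M+C$. Together with $\cG_{\bs u}\le V(Q)+C$, this gives
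\begin{align*}
\cG_{\bs u}\le V(Q)-\tfrac12\log_+(\bar N/M)+C .
\end{align*}
Average over $\bs u$ and compare with the lower bound of Theorem~\ref{thm:value}. For a $\Delta$-optimal fit we obtain
\begin{align*}
E\log_+(\bar N/M)\le2\Delta+(Q+2)\log L+C .
\end{align*}
Lemma~\ref{lem:stable}(iv) with $m=k+1$ gives $\cR(\bs u)\le CN_{k+1}/M$. Thus $(N_k/N_{k+1})^\delta\cR(\bs u)\le C\bar N/M$, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Take the fit used for the lower bound in Theorem~\ref{thm:value}. The upper bound shows that it is optimal to the stated accuracy. By Lemmas~\ref{lem:field}(ii) and \ref{lem:fit}, for $j\le k$ we can write $\hat z_j/\sqrt{LN_j}=\phi_j+\varepsilon_j$ with $E\varepsilon_j^2\le C/L$. The location and scale of $z_j/N_j^{1/\alpha_j}$ lie in a fixed compact subset of $\RR\times(0,\infty)$, so $\Var_{\bs u}(\phi_j)\ge1/C$.

For nonzero vectors $X$ and $X'$ in a Hilbert space, the distance between $X/\|X\|$ and $X'/\|X'\|$ is at most $2\|X-X'\|/\|X\|$. Applied to the centered variables, this gives
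\begin{align*}
1-\Cor_{\bs u}(\hat z_j,\phi_j)\le2E_{\bs u}\varepsilon_j^2/\Var_{\bs u}(\phi_j),
\end{align*}
an inequality that also holds if $\hat z_j$ is constant. Averaging over $\bs u$ completes the proof. \qed

\subsection{Proof of Corollaries~\ref{cor:dim} and \ref{cor:mcc}}

In both cases $\log L=O(\log\log n)$. By Theorem~\ref{thm:value}, $\cG^*(Q)/\log n$ tends to $\frac12\int_0^Q\theta(y)\,dy$, where $\theta(y)=\theta_i$ on $(D_{i-1},D_i]$ and $\theta(y)=0$ for $y>D_P$. The integrand is positive exactly up to $D_{P_0}$, which proves Corollary~\ref{cor:dim}.

The upper bound in Corollary~\ref{cor:mcc} is trivial if $k=P$. If $k<P$, Theorem~\ref{thm:loss} and Markov's inequality show that $\cR(\bs u)\le(N_{k+1}/N_k)^{\delta/2}$ with probability tending to one. As $\cR\le1$, we get $\mathrm{MCC}\le k/P+E\cR(\bs u)^{1/2}\to k/P$. The fits of Theorem~\ref{thm:sharp} attain this limit. The statements about $k$ follow from (\ref{eq:k}) and $d_i\ge1$. \qed

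\subsection{Proof of Theorem~\ref{thm:finite}}

Write $N=N_1$ and $c_l=(1-1/N)^l$. By rescaling $z_1$, assume that $E|\omega|^{3/2}=1$, and put $\sigma^2=E\omega^2$. All constants below are absolute, and $N$ is large in terms of $\gamma$ and the law of $\omega$.

\textbf{Step 1.} Let $\chi$ be the characteristic function of $\omega$. It is square integrable because the density is bounded. It has no zeros because self-decomposable laws are infinitely divisible. Self-decomposability also makes $|\chi|$ nonincreasing on $(0,\infty)$, so $|\chi(y)|=O(|y|^{-1/2})$. The characteristic function $\prod_l\chi(c_ly)$ of $z_1$ thus decays faster than any power, and $z_1$ has a smooth bounded density. This density is positive, being a convolution with that of $\omega$.

For $l<N$ we have $c_l\ge1/e$. By Fourier inversion, H\"older's inequality and Laplace's method, the density of $\sum_{l<N}c_l\omega^{t-l}$ is at most
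\begin{align*}
\frac{e}{2\pi}\int|\chi(y)|^N\,dy\le\frac{C}{\sigma\sqrt N}.
\end{align*}
The same bound follows for the density of $z_1$. Since $\Var(z_1)\le N\sigma^2$, we obtain
\begin{align*}
I(z_1^t;z_1^{t-N})=H(z_1)-H\Bigl(\sum_{l<N}c_l\omega^{t-l}\Bigr)\le C .
\end{align*}
Also $I(z_2^t;z_2^{t-N})\to0$, so $I(\bs z^t;\bs z^{t-N})\le C$.

\textbf{Step 2.} Write $\bs z^t=\bs\Gamma\bs z^{t-1}+\bs\omega^t$, where $\bs\Gamma$ is diagonal. By the Efron--Stein inequality, applied given $\bs z^{t-N}$,
\begin{align*}
E\Var(F\,|\,\bs z^{t-N})\le\sum_{l<N}E\Var\bigl(F\,\big|\,\bs z^t-\bs\Gamma^l\bs\omega^{t-l}\bigr).
\end{align*}
By self-decomposability, we can realize $\bs\omega^t=\bs\Gamma^l\tilde{\bs\omega}+\bs r$, where $\tilde{\bs\omega}$ has the law of $\bs\omega^t$ and $\tilde{\bs\omega}$, $\bs r$ and $\bs z^{t-1}$ are independent. Dividing characteristic functions shows that $\bs r+\bs\Gamma\bs z^{t-1}$ has the law of $\bs z^t-\bs\Gamma^l\bs\omega^{t-l}$. The $l$th term therefore equals $E\Var(F\,|\,\bs r,\bs z^{t-1})\le\cE(F)$. Lemma~\ref{lem:upper} with $K=n=N$ now gives
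\begin{align}
\cG\le\tfrac12\log N+\tfrac12\log M+C,\qquad M=\min(M_1,M_2). \label{eq:finup}
\end{align}

\textbf{Step 3.} Let $B_1$ and $B_2$ be independent fractional Brownian motions on $\RR$ with $\Var(B_j(y)-B_j(y'))=|y-y'|^{3/2}$, and let $Y_j(\bs z)=\lfloor B_j(z_1)\rfloor$. The increment $z_1^t-z_1^{t-1}=\omega^t-z_1^{t-1}/N$ has absolute moment of order $3/2$ at most $C$. Hence $E\|\bs Y(\bs z^t)-\bs Y(\bs z^{t-1})\|^2\le C$. For an independent copy $\bs z^\circ$, the density bound of Step~1 gives
\begin{align*}
\Pr\bigl(\bs Y(\bs z)=\bs Y(\bs z^\circ)\bigr)\le E\min\bigl(1,|z_1-z_1^\circ|^{-3/2}\bigr)\le\frac{C}{\sigma\sqrt N}.
\end{align*}
Fix a realization and truncate it as in Step~3 of Lemma~\ref{lem:field}. Lemma~\ref{lem:fit} then yields $\cG^*(2)\ge\log(\sigma\sqrt N)-C$. By (\ref{eq:finup}), every $\Delta$-optimal fit has $M\ge C^{-1}e^{-2\Delta}\sigma^2$.

\textbf{Step 4.} The current innovation accounts for a fraction $1-\gamma^2$ of the variance of $z_2^t$. The splitting argument of Lemma~\ref{lem:stable}(iv), applied to $z_2^t$ given $z_1^t$, shows that
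\begin{align*}
E\Var(F\,|\,z_1^t)\le\Bigl\lceil\frac1{1-\gamma^2}\Bigr\rceil E\Var(F\,|\,z_1^t,\bs z^{t-1})\le\frac{2}{1-\gamma^2}\,\cE(F).
\end{align*}
Both ratios in the theorem are thus at most $2/((1-\gamma^2)M)\le Ce^{2\Delta}/((1-\gamma^2)\sigma^2)$. Under our normalization, this is the claimed bound. \qed

\end{document}
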